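# A Short Proof of the Privacy Loss of Dependent Users Under Statistical Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymized and obfuscated data traces can be traced to their owners by an adversary who knows the owners' statistics. Takbiri, Houmansadr, Goeckel, and Pishro-Nik showed that much shorter traces suffice when the target belongs to a group of dependent users. Their proof, like its later variants, reconstructs the dependency graph of the whole population and estimates the profile of every competing group. We show that both tasks can be skipped. First, we hold the traces outside the target group fixed and observe that they offer only $O(n)$ false matches, all of which the group's random profiles are likely to miss. Next, we check that the group matches itself. The argument covers anonymization and obfuscation together, removes the polynomial slack from the original conditions, and extends to Markov traces.

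## I. Introduction

Personalized services collect long sequences of data from their users. Two common protections are anonymization, which replaces names by pseudonyms, and obfuscation, which corrupts some of the data. Statistical matching attacks these protections by comparing the released traces with what is known about each user's habits [1].

For independent users, the limits of this attack were studied in [2], [3]. Takbiri et al. [4], [5] turned to dependent users and proved that membership in a group of size $s$ divides the exponent of the sufficient trace length by $s$. The proof in [5] reconstructs the entire association graph, finds the target group, and then finds the target within it. To exclude other groups, it shows that their true profiles are far from those of the target group and that all of their estimated profiles are accurate. The calculation is then repeated with obfuscation. The later treatments of Gaussian traces [6] and learned profiles [7] use the same three stages.

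In this paper, we exclude false matches using only the randomness of the target group. The other traces may produce a wrong graph and poor estimates. Even a wrong graph, however, has at most $n/s$ components of size $s$, and the resulting estimates are independent of the target group's profiles. One volume bound excludes them all.

A related idea appears in the attack of Backstrom, Dwork, and Kleinberg [8] on social networks, where a planted subgraph is unique in an arbitrary network because the subgraph itself is random. We borrow that point of view. The covariance test and the union bound over small cubes come from [5]. Our contribution is to apply that bound directly to the observed data, so that nothing has to be estimated correctly outside the target group.

Section II gives the model, and Section III contains the proof. Section IV treats a more permissive reading of the model, and Section V concludes.

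### A. Summary of the Results

Suppose there are $n$ users, each with a $d$-dimensional profile and a trace of length $m$, and let $a_n$ be the noise level. We prove that the members of a group of size $s$ have no privacy if

$$
m=\omega\big(n^{\frac{2}{sd}}\big)\qquad\text{and}\qquad a_n=o\big(n^{-\frac{1}{sd}}\big). \tag{1}
$$

The main theorem [5, Theorem 3] concerns i.i.d. traces and assumes $m=\Omega(n^{\frac{2}{sd}+\alpha})$ and $a_n=O(n^{-\frac{1}{sd}-\beta})$ with $\beta>\alpha/4>0$. These conditions imply (1). Our Theorem 1 gives this result and its noiseless case [5, Theorem 1]. Our Theorem 2 gives the Markov versions [5, Theorems 2 and 4].

## II. Framework

We work in the setting of [5]. Limits are taken as $n\to\infty$, "with high probability" means with probability tending to one, and $\|\cdot\|$ is the maximum norm.

**Data Points Model:** User $u$ has a trace $\mathbf X_u=(X_u(1),\dots,X_u(m))$ with entries in $\{0,\dots,r-1\}$ and a profile $\mathbf P_u\in\mathbb R^d$. The profiles are drawn independently from a fixed density bounded by $\delta$. Given the profiles, $p_u$ denotes the law of $X_u(k)$, and $p_{uw}$ denotes the law of $(X_u(k),X_w(k))$.

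In the i.i.d. model, $d=r-1$ and $\mathbf P_u=(p_u(1),\dots,p_u(r-1))$. Given the profiles, the vectors $(X_1(k),\dots,X_n(k))$ are i.i.d. over $k$. The Markov model is described in Section III-B.

**Association Graph:** A deterministic graph $G$ on the users records their dependency. Given the profiles, two non-adjacent users have independent traces, while each edge $(u,w)$ has positive *strength*

$$
\gamma_{uw}=\max_{i,j}\,|p_{uw}(i,j)-p_u(i)p_w(j)|.
$$

The connected component of user 1 is the *group* $S=\{1,\dots,s\}$, where $s$ is fixed. All other users are *outsiders*. We write $\mathbf P=(\mathbf P_1,\dots,\mathbf P_s)\in\mathbb R^{sd}$. Two conventions of [5] are made explicit here (see Discussion 1):

- **(A1)** The collection of outsiders' traces is independent of $\mathbf P$.
- **(A2)** The edges inside $S$ do not fade: for each of them, $\mathbb P(\gamma_{uw}\le t_n)\to0$ whenever $t_n\to0$.

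**Obfuscation Model:** Each user draws $R_u$ uniformly from $[0,a_n]$. Each entry of $\mathbf X_u$ then passes through an $r$-ary symmetric channel with error probability $R_u$, producing the trace $\mathbf Z_u$. This randomness is independent across users and independent of the profiles and data. Taking $a_n=0$ gives anonymization alone.

**Anonymization Model:** The released traces are $\mathbf Y_{\Pi(u)}=\mathbf Z_u$, where $\Pi$ is a random permutation.

**Adversary Model:** The adversary sees the released traces and knows the profiles and $G$. The permutation, the noise realization, and the joint laws are unknown.

**Definition 1** ([3], [5])**.** User $u$ has *no privacy* at time $k$ if the adversary has an estimator of $X_u(k)$ whose error probability tends to zero.

**Discussion 1:** Condition (A1) holds when different groups are generated independently, which is how [5, Section V] describes the model. Section IV below covers the case where it is dropped.

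Condition (A2) is automatic if the group's model does not change with $n$. It is weaker than the condition used in the proof of [5, Lemma 1], where a fixed $\epsilon>0$ bounds the strengths of all edges of $G$ from below. Some such condition is necessary. If all dependency fades fast enough, the data are within $o(1)$ in total variation of the data of independent users, who have perfect privacy for $m=O(n^{2/d-\alpha})$ [2].

## III. Privacy Loss Under Anonymization and Obfuscation

For a trace $y$, let $f_y(i)$ be the fraction of its entries equal to $i$. Let $\widetilde{\mathbf p}(y)\in\mathbb R^d$ be its empirical profile, which in the i.i.d. model is $(f_y(1),\dots,f_y(r-1))$. The empirical covariances of two traces are

$$
C_{ij}(y,y')=\frac1m\sum_{k=1}^m c_k\,\mathbf 1\{y(k)=i\},\qquad c_k=\mathbf 1\{y'(k)=j\}-f_{y'}(j). \tag{2}
$$

This is the frequency of the pair $(i,j)$ minus $f_y(i)f_{y'}(j)$. The weights satisfy $|c_k|\le1$ and $\sum_kc_k=0$. Changing a fraction $A$ of the entries of $y$, or by symmetry of $y'$, therefore changes $C_{ij}$ by at most $A$.

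The adversary uses the following algorithm.

1. *Link* two traces if $|C_{ij}|>\tau$ for some $i,j$, where $\tau=1/\log n$.
2. Call $(v_1,\dots,v_s)$ a *candidate* if it is an ordering of an $s$-vertex connected component of the link graph. Its *score* is $\max_{u\le s}\|\widetilde{\mathbf p}(\mathbf Y_{v_u})-\mathbf P_u\|$.
3. Select the candidate of lowest score and estimate $X_u(k)$ by $Y_{v_u}(k)$. If there is no unique such candidate, guess arbitrarily.

The selection does not depend on how the traces are labeled, so in the analysis we take $\Pi$ to be the identity. The next lemma says that the attack succeeds as soon as the group matches itself.

**Lemma 1.** Assume (A1), $a_n\to0$, and $\Delta=o(n^{-\frac1{sd}})$. Suppose that, with high probability,

- (a) $\|\widetilde{\mathbf p}(\mathbf Z_u)-\mathbf P_u\|\le\Delta$ for all $u\in S$;
- (b) $S$ is a connected component of the link graph.

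Then every member of $S$ has no privacy at any time $k$.

*Proof.* Form the link graph of the outsiders alone. For each ordering $(w_1,\dots,w_s)$ of each of its components of size $s$, record the point

$$
\big(\widetilde{\mathbf p}(\mathbf Z_{w_1}),\dots,\widetilde{\mathbf p}(\mathbf Z_{w_s})\big)\in\mathbb R^{sd}.
$$

This gives a list $L$ of at most $s!\cdot n/s$ points. By (A1), $\mathbf P$ is independent of $L$, and its density is at most $\delta^s$. Conditioning on $L$ gives

$$
\mathbb P\big(\|\mathbf P-x\|\le\Delta\text{ for some }x\in L\big)\le (s-1)!\,n\,\delta^s(2\Delta)^{sd}\to0. \tag{3}
$$

Also, with high probability the profiles $\mathbf P_1,\dots,\mathbf P_s$ are more than $2\Delta$ apart, since they are almost surely distinct and $\Delta\to0$.

Suppose now that (a) and (b) hold, that these profiles are so separated, and that the event in (3) does not occur. Then $(1,\dots,s)$ is a candidate with score at most $\Delta$. Any other ordering of $S$ has score greater than $\Delta$ by the triangle inequality. Every remaining candidate corresponds to a point of $L$, so its score also exceeds $\Delta$. The adversary thus outputs $Z_u(k)$ for each $u\in S$, and $\mathbb P(Z_u(k)\ne X_u(k))\le a_n\to0$. ∎

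### A. $r$-State i.i.d. Model

We use Hoeffding's inequality [9]: an average of $m$ independent variables, each confined to an interval of length one, differs from its mean by more than $t$ with probability at most $2e^{-2mt^2}$.

**Theorem 1.** In the i.i.d. model, let the group of user 1 have size $s$, and suppose that

- $m=\omega\big(n^{\frac{2}{s(r-1)}}\big)$;
- $a_n=o\big(n^{-\frac{1}{s(r-1)}}\big)$.

Then user 1, and every other member of the group, has no privacy at any time $k$.

**Discussion 2:** In [5], the profile estimates must be accurate for up to $n$ users at once, and the slack $n^\alpha$ pays for that union bound. Lemma 1 needs only $s$ accurate estimates, so Chebyshev's inequality suffices for them and the slack disappears.

**Proof of Theorem 1:** By (1), we can choose $\Delta$ such that

$$
m^{-1/2}+a_n=o(\Delta)\qquad\text{and}\qquad\Delta=o\big(n^{-\frac1{sd}}\big). \tag{4}
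$$

The expected fraction of a trace changed by obfuscation is at most $a_n$. By Markov's inequality, with high probability this fraction is at most $\Delta/2$ for every member of $S$. We verify the two conditions of Lemma 1.

**First step: The group's empirical profiles are accurate.** Chebyshev's inequality gives

$$
\mathbb P\big(|f_{\mathbf X_u}(i)-p_u(i)|>\Delta/2\big)\le\frac1{m\Delta^2}\to0
$$

for each of the finitely many pairs $(u,i)$ with $u\in S$. Obfuscation moves each of these frequencies by at most $\Delta/2$. This proves (a).

**Second step: The group is a component.** Let $(u,w)$ be an edge of $G$ inside $S$. By Chebyshev's inequality for the single and pair frequencies, and the bound on the changed fraction, $\max_{i,j}|C_{ij}(\mathbf Z_u,\mathbf Z_w)|-\gamma_{uw}\to0$ in probability. Since $\tau\to0$, (A2) shows that this edge is a link with high probability. Hence $S$ is connected in the link graph.

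Now let $u\in S$ and $w\notin S$, and condition on the profiles and on $\mathbf Z_w$. By (2), $C_{ij}(\mathbf X_u,\mathbf Z_w)$ is an average of independent terms, and its mean is $p_u(i)\sum_kc_k/m=0$. Hoeffding's inequality and a union bound give

$$
\mathbb P\Big(\max_{u\in S,\;w\notin S,\;i,j}|C_{ij}(\mathbf X_u,\mathbf Z_w)|>\tau/2\Big)\le2snr^2e^{-m\tau^2/2}\to0,
$$

because $m$ grows at least as a positive power of $n$. Replacing $\mathbf X_u$ by $\mathbf Z_u$ adds at most $\Delta/2$, which is below $\tau/2$ for large $n$. So no link leaves $S$, which proves (b). ∎

### B. $r$-State Markov Chain Model

Given the profiles, let $\mathbf X_u$ now be an irreducible, aperiodic Markov chain with transition matrix $T_u$, stationary law $p_u$, and any initial law. All users have the same set $E$ of allowed transitions. The profile $\mathbf P_u$ consists of $d=|E|-r$ specified entries $T_u(i,j)$ that determine the matrix.

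Let $N_{ij}(y)$ count the transitions from $i$ to $j$ in $y$, and let $N_i=\sum_jN_{ij}$. The empirical profile consists of the corresponding ratios $N_{ij}/N_i$, with $0/0=0$.

The joint evolution of adjacent users is not specified in [5], although the covariance test used there requires their pair frequencies to converge. We assume this only for edges inside $S$: the frequency of $(i,j)$ in $(\mathbf X_u,\mathbf X_w)$, minus its steady-state probability $p_{uw}(i,j)$, tends to zero in probability.

**Theorem 2.** In the Markov model, let the group of user 1 have size $s$, and suppose that

- $m=\omega\big(n^{\frac{2}{s(|E|-r)}}\big)$;
- $a_n=o\big(n^{-\frac{1}{s(|E|-r)}}\big)$.

Then every member of the group has no privacy at any time $k$.

*Proof.* Choose $\Delta$ as in (4). As before, with high probability obfuscation changes at most a fraction $\Delta/2$ of each trace in $S$, and $S$ is connected in the link graph.

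The powers of a finite irreducible aperiodic transition matrix converge geometrically to stationarity [10, Theorem 4.9]. Hence

$$
K=\max_{u\in S}\sum_{t\ge0}\max_{x,i}|T_u^t(x,i)-p_u(i)|<\infty.
$$

The bounds below are conditional on the profiles and depend on them only through $\mathbf P$, whose law does not vary with $n$. By dominated convergence, we may treat $K$ and $p_1,\dots,p_s$ as constants.

For $u\in S$ and fixed weights $|c_k|\le1$, put $F=\sum_kc_k(\mathbf 1\{X_u(k)=i\}-p_u(i))$. Given $X_u(1),\dots,X_u(l)$, the terms with $k\ge l$ have total expectation at most $K$ in absolute value. So the martingale $M_l=\mathbb E[F\mid X_u(1),\dots,X_u(l)]$ has $|M_0|\le K$ and increments bounded by $2K$.

Azuma's inequality [11] states that $\mathbb P(|M_m-M_0|>\lambda)\le2e^{-\lambda^2/(2mb^2)}$ when the increments are bounded by $b$. Therefore

$$
\mathbb P(|F|>K+mt)\le2e^{-mt^2/(8K^2)}. \tag{5}
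$$

With the weights (2), we have $F=mC_{ij}(\mathbf X_u,\mathbf Z_w)$. Thus (5) with $t=\tau/4$ replaces Hoeffding's inequality in the second step above, and (b) follows.

For (a), take all weights equal to one in (5). Since only a vanishing fraction of entries is changed, $N_i(\mathbf Z_u)\ge mp_u(i)/2$ with high probability. Next,

$$
N_{ij}(\mathbf X_u)-T_u(i,j)N_i(\mathbf X_u)=\sum_{k<m}\mathbf 1\{X_u(k)=i\}\big(\mathbf 1\{X_u(k+1)=j\}-T_u(i,j)\big)
$$

is a sum of martingale differences bounded by one, so its second moment is at most $m$. Changing one entry of the trace changes this sum by at most two. Hence

$$
\mathbb E\,\big|N_{ij}(\mathbf Z_u)-T_u(i,j)N_i(\mathbf Z_u)\big|\le\sqrt m+2ma_n=o(m\Delta).
$$

Markov's inequality and division by $N_i(\mathbf Z_u)$ give (a). Lemma 1 completes the proof. ∎

## IV. More General Setting for the Joint Distribution

The first footnote of [5] can be read as letting the joint law of the outsiders depend on the profiles of $S$, in which case (A1) may fail. For completeness, we cover this reading using the lower bound $\epsilon$ on which the proof in [5] relies. The conditions of [5, Theorem 3] on $m$ and $a_n$ imply those below.

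**Theorem 3.** In the i.i.d. model, replace (A1) and (A2) by the condition that every edge of $G$ has strength at least a fixed $\epsilon>0$. If $m=\omega(n^{\frac2{sd}}\log n)$ and $a_n=o(n^{-\frac1{sd}})$, the conclusion of Theorem 1 holds.

*Proof.* Put $\Delta=2a_n+\sqrt{2(\log n)/m}=o(n^{-\frac1{sd}})$, and condition on the profiles and the $R_u$. Obfuscation changes each single or pair probability by at most $2a_n$. By Hoeffding's inequality, with probability at least $1-2r^2n^{-2}$, all single and pair frequencies of the released traces are within $\Delta$ of the corresponding $p_u(i)$ and $p_{uw}(i,j)$.

On this event, each $C_{ij}$ is within $3\Delta$ of $p_{uw}(i,j)-p_u(i)p_w(j)$. Since $3\Delta<\tau<\epsilon-3\Delta$ for large $n$, the link graph is $G$, and (a) and (b) hold.

Moreover, an outside candidate with score at most $\Delta$ has its tuple of true profiles within $2\Delta$ of $\mathbf P$. In the proof of Lemma 1, let $L$ instead list the true profiles of the ordered outside components of $G$ of size $s$. This list is independent of $\mathbf P$, so (3) holds with $2\Delta$ in place of $\Delta$. The rest of that proof is unchanged. ∎

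**Discussion 3:** A common $\epsilon$ is restrictive. For $r=2$ we have $\gamma_{uw}\le p_u(1)$. If the profile density is bounded below on $(0,1)$, as in [5], then the smallest of a growing number of profiles tends to zero. A common $\epsilon$ can therefore exist only when the number of non-isolated users stays bounded. Theorems 1 and 2 place no condition on the strengths of the outsiders' edges, so they also apply to a population divided into $n/s$ groups.

## V. Conclusion

To identify a group of dependent users, it is enough that the group appears as a component and that its own profiles are estimated accurately. False matches are excluded by the single bound (3), whatever the other traces look like. Table I compares the resulting conditions with the original ones.

**Table I.** Sufficient conditions for no privacy, with $d=r-1$ for i.i.d. traces and $d=|E|-r$ for Markov traces.

| | Trace length $m$ | Noise level $a_n$ | Edges that must be detected |
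|---|---|---|---|
| [5, Theorems 1–4] | $\Omega(n^{\frac2{sd}+\alpha})$ | $O(n^{-\frac1{sd}-\beta})$ | all edges of $G$ |
| Theorems 1 and 2 | $\omega(n^{\frac2{sd}})$ | $o(n^{-\frac1{sd}})$ | edges inside $S$ |
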